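# Lower bounds for super-memory gradient methods with adjustable parameter intervals and Armijo line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorems for the super-memory gradient projection method of Jian, Zeng and Tang hold for every choice of the memory coefficients in certain symmetric intervals. We ask what rate such a theorem could guarantee on smooth convex unconstrained problems if the line search were redesigned. We allow any *interval rule*: each parameter is taken from an interval that depends on the history with closed graph, and on the objective in an arbitrary way. Two results are obtained. (i) If the intervals stay in a prescribed bounded box, the worst-case error over all admissible runs is at least that of the best parameters fixed in advance in the box. (ii) Suppose that the memory intervals contain zero and that all admissible steps satisfy the Armijo condition. Then, for every $\tau>1.1195\ldots$ and all large $N$, there is one $L$-smooth convex function, of dimension depending on $N$, on which every such rule has an admissible run with error at least $L\|x^0-x^*\|^2N^{-\tau}$ after $N$ iterations. This run has zero memory coefficients. Thus no guarantee that covers the whole intervals can match even the silver rate $N^{-1.2715\ldots}$ of predetermined gradient steps. The proofs use Kakutani's theorem to find an initial point at which the rule selects the very parameters for which that point was prepared.

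*Keywords:* Super-memory gradient method; Armijo line search; Lower complexity bound; Point-to-set map; Silver rate

## 1. Introduction

Jian, Zeng and Tang [1] proposed a generalized super-memory gradient projection method for the problem

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ \ j\in J.
$$

It extends the memory gradient methods of [2,3] to constrained problems. At a feasible point whose working set is empty, and after a positive factor is absorbed into the step size, the iteration reads

$$
d^k=-\nabla f(x^k)+\sum_{r=1}^t\big(\alpha_k^r\nabla f(x^{k-r})+\beta_k^rd^{k-r}\big),\qquad x^{k+1}=x^k+\lambda_kd^k. \tag{1.1}
$$

Terms with a negative index are zero. The coefficients are left free in symmetric intervals. When all the stored vectors are nonzero, these are

$$
|\alpha_k^r|\le\frac{(1-\gamma)\epsilon}{t}\,\frac{\|\nabla f(x^k)\|}{\|\nabla f(x^{k-r})\|},\qquad
|\beta_k^r|\le\frac{(1-\gamma)(1-\epsilon)}{t}\,\frac{\|\nabla f(x^k)\|}{\|d^{k-r}\|}, \tag{1.2}
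$$

with $\gamma\in(0,1)$ and $\epsilon\in[0,1]$. The step size is found by backtracking and satisfies the Armijo condition [4]

$$
f(x^k+\lambda_kd^k)\le f(x^k)+\mu\lambda_k\nabla f(x^k)^Td^k,\qquad \mu\in(0,1). \tag{1.3}
$$

The convergence theorems of [1] cover all coefficients in (1.2), but give no rate. We study how good a rate could be added to them if the trial steps, or the entire line search, were chosen as well as possible. Our examples need no constraints, so a different treatment of the constraints cannot avoid them.

Let $f$ be convex and $L$-smooth, that is, let $\nabla f$ be $L$-Lipschitz. We measure the error $f(x^N)-f(x^*)$ in units of $L\|x^0-x^*\|^2$. The optimal order for general first-order methods is $N^{-2}$ [5,6]. For gradient descent with step sizes fixed in advance, Altschuler and Parrilo [7] obtained the silver rate

$$
N^{-\sigma_0},\qquad \sigma_0=\log_2(1+\sqrt2)=1.2715\ldots
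$$

After successive lower bounds by Ma and Chen [8], Jung, Cho and Yun [9], and Ye and Liu [10], this rate was shown to be sharp by Jeong and Hong [11].

In Refs. [8–11] the hard function is built from the list of step sizes. These results therefore do not apply to a line search, whose steps depend on the function, and adaptive steps can in fact be faster than the silver rate [12]. Lower bounds are also known for particular adaptive rules, such as exact line search [13] and exact minimization over a memory subspace [14]. We know of no published lower bound beyond $N^{-2}$ for a general class of Armijo step size rules.

We describe a rule by closed point-to-set maps, in the manner of Zangwill [15], and require their values to be intervals. This includes (1.2), the Goldstein and Wolfe conditions, and all continuous formulas. Our results are the following.

- A rule with values in a bounded box of parameters $(\alpha,\beta,\lambda)$ has no better worst-case guarantee than the best parameters fixed in advance in that box (Theorem 3.1).
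- Consequently, bounded continuous step size rules for gradient descent cannot improve the silver rate, even with full knowledge of $f$ (Corollary 3.1).
- If zero memory coefficients are admissible and every admissible step satisfies (1.3), no guarantee valid for all admissible runs has an exponent larger than
$$
\tau_0=\frac{2\sigma_0}{1+\sigma_0}=1.1195\ldots
$$
No bound on the step sizes or on $t$ is assumed here (Theorem 5.1).

Section 2 defines the rules. Section 3 gives the fixed point argument. In Section 4 we show that a list with too many long steps is unstable, and in Section 5 we prove the main lower bound.

## 2. Description of the rules

All spaces are Euclidean and of finite dimension, and $a_+=\max\{a,0\}$. Fix $N$ and $t$. List the parameters of the first $N$ iterations of (1.1) in the order in which they are chosen, with $\lambda_k$ after $\alpha_k^r$ and $\beta_k^r$:

$$
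\omega=(\omega_1,\ldots,\omega_M),\qquad M=(2t+1)N.
$$

Step sizes are always nonnegative. Write $x^k(f,x^0,\omega)$ for the resulting iterate. For smooth $f$ it is continuous in $(x^0,\omega)$.

A *rule* for $f$ is a family of point-to-set maps

$$
(x^0,\omega_1,\ldots,\omega_{j-1})\longmapsto\Gamma_j(x^0,\omega_1,\ldots,\omega_{j-1})\subseteq[-\infty,\infty],\qquad 1\le j\le M,
$$

with values in $[0,\infty]$ when $\omega_j$ is a step size. The arguments of $\Gamma_j$ determine all earlier iterates, gradients and directions. No regularity with respect to $f$ is required. An *admissible run* consists of $x^0$ and real numbers $\omega_j\in\Gamma_j(x^0,\omega_1,\ldots,\omega_{j-1})$, $1\le j\le M$.

The first assumption is used throughout, and a rule that satisfies it is called an *interval rule*.

**Assumption A1.** Each $\Gamma_j$ has a closed graph, and its values are nonempty intervals.

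The next two assumptions are used separately, in Sections 3 and 5 respectively.

**Assumption A2.** The values of $\Gamma_j$ lie in a prescribed compact real interval $\Omega_j$. We put $\Omega=\Omega_1\times\cdots\times\Omega_M$.

**Assumption A3.** (i) Every interval for a memory coefficient contains $0$.

(ii) Whenever all parameters preceding $\lambda_k$ have been chosen admissibly, with zero memory coefficients, and $\nabla f(x^k)\ne0$, every member of the interval for $\lambda_k$ is finite and satisfies (1.3).

**Remark 1.** Infinite endpoints let us complete a formula that breaks down on a closed set of histories: there we assign the whole extended line, or $[0,\infty]$ for a step size. With this convention the intervals (1.2) satisfy A1 and A3(i). For smooth convex $f$ bounded below, the steps that satisfy the Goldstein or the Wolfe conditions form intervals for which A1 and A3(ii) hold.

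**Remark 2.** Let $f$ be smooth, convex and bounded below. Along a descent direction, the steps that satisfy (1.3) form an interval $[0,\lambda^*]$, and $\lambda^*$ is continuous in the point and the direction. Let the first trial step $\bar\lambda>0$ be any continuous function of the history. Backtracking with factor $\vartheta\in(0,1)$ returns the largest number $\bar\lambda\vartheta^i\le\lambda^*$ with integer $i\ge0$. This number jumps only when a trial step equals $\lambda^*$. If all steps in $[\vartheta\lambda^*,\lambda^*]$ are declared admissible at such a tie, then A1 and A3(ii) hold. Our results apply to backtracking with this treatment of ties.

## 3. Worst-case analysis for bounded intervals

Call $(\varphi,w)$ an *$L$-test pair* if $\varphi$ is convex and $L$-smooth, $\varphi\ge0=\varphi(0)$, and $\|w\|\le1$. The first lemma places finitely many test pairs in one function, so that they can be mixed by moving the initial point.

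**Lemma 3.1.** *Let $\Omega$ be a box of parameter lists, and let $(\varphi_i,w_i)$, $1\le i\le l$, be $L$-test pairs. Let $\pi_i:\Omega\to[0,1]$ be continuous functions with sum $1$, and let $\eta>0$. There are a convex $L$-smooth function $\Phi\ge0=\Phi(0)$ and a continuous map $W$ on $\Omega$ such that $\|W(\omega)\|^2\le1+\eta$ and*

$$
\Phi\big(x^k(\Phi,W(\omega),\omega)\big)\ge\sum_{i=1}^l\pi_i(\omega)\,\varphi_i\big(x^k(\varphi_i,w_i,\omega)\big),\qquad \omega\in\Omega,\ \ 0\le k\le N. \tag{3.1}
$$

**Proof.** Take an integer $Z\ge2l/\eta$, let $\chi(a)=\min\{a_+,1\}$, and define

$$
\Phi(y)=\frac1Z\sum_{i=1}^l\sum_{j=1}^Z\varphi_i(\sqrt Z\,y_{ij}),\qquad
W_{ij}(\omega)=\chi\big(Z\pi_i(\omega)-j+2\big)\frac{w_i}{\sqrt Z}.
$$

The blocks $y_{ij}$ are separate variables, so $\Phi$ is convex and $L$-smooth. For each $i$, the factor $\chi$ is nonzero for at most $Z\pi_i(\omega)+2$ indices $j$. Hence $\|W(\omega)\|^2\le1+2l/Z\le1+\eta$.

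The same factor equals $1$ for $\min\{Z,\lfloor Z\pi_i(\omega)\rfloor+1\}\ge Z\pi_i(\omega)$ indices $j$. For fixed $\omega$, iteration (1.1) acts on each block separately. In each of the blocks just counted we thus have $\sqrt Z\,y_{ij}^k=x^k(\varphi_i,w_i,\omega)$. The other blocks contribute nonnegative values, and (3.1) follows. $\square$

We shall use Kakutani's theorem [16]: a point-to-set map of a nonempty compact convex subset of a Euclidean space into itself, with closed graph and nonempty convex values, has a fixed point.

The best worst-case error of parameters fixed in advance in $\Omega$ is

$$
E(\Omega)=\inf_{\omega\in\Omega}\ \sup\big\{\varphi(x^N(\varphi,w,\omega)):(\varphi,w)\text{ is a }1\text{-test pair}\big\}.
$$

**Theorem 3.1.** *Let $0<E'<E(\Omega)$. There is a convex $1$-smooth function $f\ge0=f(0)$ such that every rule for $f$ satisfying Assumptions A1 and A2 has an admissible run with $\|x^0\|\le1$ and $f(x^N)\ge E'$.*

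**Proof.** Choose $\eta>0$ with $(1+\eta)E'<E(\Omega)$. As $(\varphi,w)$ ranges over the $1$-test pairs, the relatively open sets

$$
\{\omega\in\Omega:\varphi(x^N(\varphi,w,\omega))>(1+\eta)E'\}
$$

cover $\Omega$. Take a finite subcover and a subordinate partition of unity, and apply Lemma 3.1. Put

$$
f(x)=\frac{\Phi(\sqrt{1+\eta}\,x)}{1+\eta},\qquad x^0(\omega)=\frac{W(\omega)}{\sqrt{1+\eta}}.
$$

Then $\|x^0(\omega)\|\le1$ and $f(x^N(f,x^0(\omega),\omega))\ge E'$ for every $\omega\in\Omega$.

Now let a rule for $f$ be given. By A1, A2 and the continuity of $x^0(\cdot)$, the map

$$
\omega\longmapsto\prod_{j=1}^M\Gamma_j(x^0(\omega),\omega_1,\ldots,\omega_{j-1})
$$

satisfies the hypotheses of Kakutani's theorem on $\Omega$. A fixed point $\omega$, together with $x^0(\omega)$, is the required run. $\square$

**Corollary 3.1.** *There is an absolute constant $c_0>0$ with the following property. For all $N\ge1$ and $0<B<\infty$ there is a convex $1$-smooth function $f\ge0=f(0)$ such that every rule for $f$ satisfying A1 and A3(i), with step sizes in $[0,B]$, has an admissible run with $\|x^0\|\le1$ and $f(x^N)\ge c_0N^{-\sigma_0}$.*

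**Proof.** Replace all memory intervals by $\{0\}$. By [11, Theorem 1.1] there is an absolute $c_1>0$ such that, for every list of $N$ step sizes, gradient descent satisfies

$$
\sup\frac{2(f(x^N)-f(x^*))}{\|x^0-x^*\|^2}\ge c_1N^{-\sigma_0}.
$$

The supremum is over all dimensions, convex $1$-smooth functions, minimizers $x^*$ and points $x^0\ne x^*$. By translation and scaling, $E(\Omega)\ge c_1N^{-\sigma_0}/2$. Apply Theorem 3.1 with $E'=c_1N^{-\sigma_0}/4$. $\square$

The exponent in Corollary 3.1 is sharp, since the schedule of [7], with zero memory, is itself a bounded interval rule. The corollary is not used below.

## 4. Instability of long steps

In this section we consider gradient descent with a given list of step sizes $h_k\ge0$. Changing the gradient after selected long steps, by means of a smoothed support function, is an idea of [8]. Chains of local functions come from [9], and improving the local functions until the silver exponent is reached is due to [10]. We need a statement on growth that involves only the truncated steps $\min\{h_k,m\}$, so we give a complete construction.

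Fix $\delta\in(0,1/2]$ and put $\theta=1-\delta$ and $C=2\exp(3\pi/\delta)$. For $\varepsilon\in(0,\delta]$ define

$$
K=\{g\in\mathbb R^2:\ g_2\ge0,\ \ g_1\ge\varepsilon g_2,\ \ \|g\|^2-\delta g_1+\delta g_2\le\theta\},\qquad e=\theta(\varepsilon,1),
$$

$$
\psi_\varepsilon(v)=\max_{g\in K}\big(g^Tv-\tfrac12\|g\|^2\big).
$$

The set $K$ is compact and convex and contains $0$ and $e$. For $g\in K$ we have $g_1^2-\delta g_1\le\theta$. Hence $g_1\le1$ and $\|g\|^2\le\theta+\delta g_1\le1$.

The function $\psi_\varepsilon$ is convex and nonnegative. Its gradient is the projection $\Pi_K$ onto $K$, so it is $1$-smooth. Since $K$ lies in the cone generated by $(1,0)$ and $(\varepsilon,1)$,

$$
\psi_\varepsilon(v)=0\ \text{ and }\ \nabla\psi_\varepsilon(v)=0\qquad\text{if }v_1\le0\text{ and }\varepsilon v_1+v_2\le0. \tag{4.1}
$$

**Lemma 4.1.** *Let $n\ge0$, and let $h_0,\ldots,h_{n-1}\ge0$ have sum $s$. There are points $v^0,\ldots,v^n$ in $[0,1+s]\times[\theta,C]$ such that $v^n=e$ and $v^{k+1}=v^k-h_k\nabla\psi_\varepsilon(v^k)$ for $k<n$.*

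**Proof.** We work backwards from $v^n=e$. By Brouwer's theorem, the map $g\mapsto\Pi_K(v^{k+1}+h_kg)$ has a fixed point $g^k\in K$. Put $v^k=v^{k+1}+h_kg^k$. The recursion then holds, and

$$
v_2^k\ge\theta,\qquad \varepsilon v_2^k\le v_1^k\le1+s.
$$

It remains to prove $v_2^k\le C$. For $v$ in the positive quadrant let $\arg v\in(0,\pi/2)$ be its polar angle, and put

$$
\Psi(v)=\log v_2+\frac6\delta\arg v.
$$

If $\|v^k\|<2$, which is the case for $k=n$, then $\Psi(v^k)\le\log C$. So it suffices to show that $\Psi(v^k)\le\Psi(v^{k+1})$ whenever $\|v^k\|\ge2$. Write $v=v^k$ and $g=g^k$. The claim is clear if $g_2=0$, so let $g_2>0$.

The constraints defining $K$ satisfy Slater's condition. The optimality conditions for $g=\Pi_K(v)$ therefore give

$$
v-g=a\big(2g+\delta(-1,1)\big)+b(-1,\varepsilon),\qquad a,b\ge0,
$$

where $b=0$ unless $g_1=\varepsilon g_2$. It follows that

$$
\Delta:=g_1v_2-g_2v_1=a\delta(g_1+g_2)+b(\varepsilon g_1+g_2).
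$$

If $g_1=\varepsilon g_2$, then $\Delta=g_2(\varepsilon v_2-v_1)\le0$. Thus $b=0$ in every case. Consequently $\|v\|\le1+3a$, so $a\ge\|v\|/6$ and $\Delta\ge\delta\|v\|\|g\|/6$.

Consider the segment $p(\zeta)=v^{k+1}+\zeta g$, $0\le\zeta\le h_k$. On it, $\|p\|\le\|v\|$ and $g_1p_2-g_2p_1=\Delta>0$. In particular $g$ has a smaller polar angle than $p$. Hence

$$
\frac{d}{d\zeta}\arg p=-\frac{\Delta}{\|p\|^2}\le-\frac\delta6\,\frac{\|g\|}{\|p\|},\qquad
\frac{d}{d\zeta}\log p_2=\frac{g_2}{p_2}\le\frac{\|g\|}{\|p\|}.
$$

So $\Psi(p(\zeta))$ is nonincreasing, which proves the claim. $\square$

**Lemma 4.2.** *Let a list of step sizes be cut into $q$ consecutive nonempty blocks. Suppose that block $i$ ends with a step $\ell_i\ge C/\delta^2$ and that its other steps have sum $s_i$. Put*

$$
R_i=\frac{\theta^2\ell_i}{1+s_i+\sqrt{C\ell_i}}. \tag{4.2}
$$

*There is a $2$-test pair $(\varphi,w)$ such that gradient descent from $w$ with this list ends at a point where $\varphi\ge\frac18(R_1\cdots R_q)^2$.*

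**Proof.** Let $\varepsilon_i=\sqrt{C/\ell_i}\le\delta$. Apply Lemma 4.1 with $\varepsilon_i$ to the steps of block $i$ other than the last, and let $(X_i,Y_i)$ be the resulting point $v^0$. Starting from $A_1=D_1=1$ and $b_0=0$, define

$$
G_i=\frac{\theta D_i}{1+s_i+\sqrt{C\ell_i}},\qquad a_i=A_i-G_iX_i,\qquad b_i=G_iY_i,
$$

$$
D_{i+1}=\theta\ell_iG_i=R_iD_i,\qquad A_{i+1}=b_i+\theta(\ell_i-1)G_i.
$$

From $\theta\le Y_i\le C$ we get $A_{i+1}\ge D_{i+1}$ and $b_i\le\delta^2D_{i+1}/\theta\le\delta D_{i+1}$. Together with $X_i\le1+s_i$, this gives

$$
a_i\ge D_i-G_i(1+s_i)=\delta D_i+G_i\sqrt{C\ell_i}\ge b_{i-1}+G_i\sqrt{C\ell_i}. \tag{4.3}
$$

On $\mathbb R^{q+1}$ let $w=(1,0,\ldots,0)$ and

$$
\varphi(y)=\sum_{i=1}^qG_i^2\,\psi_{\varepsilon_i}\!\Big(\frac{y_i-a_i}{G_i},\frac{b_i-y_{i+1}}{G_i}\Big)+\frac12(y_{q+1}-b_q)_+^2.
$$

Number the terms $1,\ldots,q+1$. Each is convex and $1$-smooth, and terms of equal parity involve disjoint variables. So $\varphi$ is convex and $2$-smooth. By (4.1), term $i\le q$ and its gradient vanish in each of the following situations:

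(a) $y_i\le b_{i-1}$ and $y_{i+1}=0$. Here the first argument is at most $-\sqrt{C\ell_i}=-C/\varepsilon_i$ by (4.3), and the second is $Y_i\le C$.

(b) $y_i\le a_i$ and $y_{i+1}\ge b_i$. Here both arguments are nonpositive.

Term $q+1$ and its gradient vanish if $y_{q+1}\le b_q$. In particular $\varphi(0)=0$.

We claim that at the start of block $i$, or at the end of the list if $i=q+1$,

$$
y_i=A_i,\qquad y_j=0\ \ (j>i),\qquad b_{j-1}\le y_j\le a_j\ \ (j<i). \tag{4.4}
$$

This holds for $i=1$. Assume it for some $i\le q$. The argument of term $i$ starts at $(X_i,Y_i)$. As long as it is one of the points of Lemma 4.1, we have $y_i\ge a_i\ge b_{i-1}$ and $y_{i+1}\le b_i$. The earlier terms then vanish by (b), and the later ones by (a) and the observation on term $q+1$. So only term $i$ acts, and its argument performs gradient descent on $\psi_{\varepsilon_i}$.

This argument reaches $e=\theta(\varepsilon_i,1)$ just before the last step of the block. Since $\Pi_K(e)=e$, that step moves it to $(1-\ell_i)e$. Thus $y_{i+1}=A_{i+1}$, and by (4.3),

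$$
y_i=a_i-\theta\varepsilon_i(\ell_i-1)G_i\in\big[a_i-G_i\sqrt{C\ell_i},\,a_i\big]\subseteq[b_{i-1},a_i].
$$

This proves (4.4). At the final point, $\varphi\ge\frac12(A_{q+1}-b_q)^2\ge\frac12\theta^2D_{q+1}^2\ge\frac18(R_1\cdots R_q)^2$. $\square$

The next two lemmas tell us how to cut a list into blocks. Fix $\sigma>\sigma_0$ and put $\kappa=4^{\sigma_0-\sigma}<1$. The first lemma is a form of the inequality that governs the composition of step size schedules; compare [17].

**Lemma 4.3.** *For all $a,b>0$,*

$$
\kappa\big[(a+b)^\sigma-a^\sigma-b^\sigma\big]\ge\Big(\frac{ab}{a+b}\Big)^\sigma.
$$

**Proof.** Let $p=1/\sigma_0=0.786\ldots$ and $u_0=\sqrt2-1=2^{-\sigma_0}$. We first show that

$$
F(u):=u^p+\Big(\frac{1-u}{1+u}\Big)^p\ge1,\qquad 0\le u\le1. \tag{4.5}
$$

The involution $u\mapsto(1-u)/(1+u)$ preserves $F$ and exchanges $[0,u_0]$ with $[u_0,1]$. So we may assume $u\le u_0$. We have $F(0)=F(u_0)=1$, and $F'$ has the sign of

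$$
V(u)=(1-p)\log\frac{1-u}{u}+(1+p)\log(1+u)-\log2.
$$

Here $V(0+)=\infty$ and $V(u_0)=0$. Moreover, $V'$ has the sign of the concave quadratic $(1+p)u(1-u)-(1-p)(1+u)$. This quadratic is negative at $0$, and it is positive at $u_0$ because $p>1/\sqrt2$. Thus $V$ first decreases and then increases to $0$. Hence $F$ first increases and then decreases, and (4.5) follows.

By homogeneity, assume $a+b=1$. Taking $u=a^{\sigma_0}$ in (4.5) gives $b^{\sigma_0}\le(1-u)/(1+u)$. Since $ab\le1/4$, we obtain

$$
1-a^\sigma-b^\sigma\ge1-a^{\sigma_0}-b^{\sigma_0}\ge(ab)^{\sigma_0}\ge\kappa^{-1}(ab)^\sigma.\qquad\square
$$

**Lemma 4.4.** *Let $u_0,c_1,u_1,\ldots,c_r,u_r$ be a row of positive numbers, and let $n_0,\ldots,n_r>0$ satisfy $u_j\le n_j^\sigma$. One can mark some of the $c_j$ so that, if $U_0,\ldots,U_l$ are the sums of the maximal stretches of unmarked entries, then*

$$
\frac{\prod_{\mathrm{marked}}(\kappa c_j)}{U_0\cdots U_l}\ge(n_0+\cdots+n_r)^{-\sigma}.
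$$

**Proof.** Call $n_j$ the mass of $u_j$. We use induction on $r$, the case $r=0$ being clear.

*Case I:* some stretch $u_i,c_{i+1},\ldots,u_j$ with $i<j$ has sum at most $(n_i+\cdots+n_j)^\sigma$. Replace it by one entry, equal to this sum and of mass $n_i+\cdots+n_j$, and apply the induction hypothesis.

*Case II:* there is no such stretch. Then

$$
c_{i+1}+\cdots+c_j\ge(n_i+\cdots+n_j)^\sigma-n_i^\sigma-\cdots-n_j^\sigma,\qquad i<j. \tag{4.6}
$$

We mark every $c_j$. To estimate their product, sort them as $c_{(1)}\le\cdots\le c_{(r)}$. Start with the groups $\{u_0\},\ldots,\{u_r\}$, and at stage $j$ join the two groups adjacent to $c_{(j)}$. If their total masses are $a$ and $b$, put $d_j=(a+b)^\sigma-a^\sigma-b^\sigma>0$.

Adding (4.6) over the groups present after stage $j$ gives

$$
d_1+\cdots+d_j\le c_{(1)}+\cdots+c_{(j)},\qquad 1\le j\le r.
$$

The weights $1/c_{(j)}$ are positive and nonincreasing, so summation by parts yields $\sum_jd_j/c_{(j)}\le r$. By the arithmetic–geometric mean inequality, $\prod_jd_j\le\prod_jc_j$. Finally, apply Lemma 4.3 at every stage. The resulting product telescopes:

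$$
\prod_{j=1}^r(\kappa c_j)\ge\prod_{j=1}^r(\kappa d_j)\ge\frac{(n_0\cdots n_r)^\sigma}{(n_0+\cdots+n_r)^\sigma}\ge\frac{u_0\cdots u_r}{(n_0+\cdots+n_r)^\sigma}.\qquad\square
$$

**Theorem 4.1.** *Let $0<p<1/\sigma_0$ and $c>0$, and let $m$ be sufficiently large in terms of $p$ and $c$. Suppose that $h_0,\ldots,h_{n-1}\ge0$ satisfy*

$$
n\le m^{1+p},\qquad \sum_{k<n}\min\{h_k,m\}\ge cm^2.
$$

*Then there is a $2$-test pair $(\varphi,w)$ such that gradient descent from $w$ with these steps satisfies $\varphi(x^k)>m^5$ for some $k\le n$.*

**Proof.** Choose $\bar p$ and $\sigma$ with $p<\bar p<1/\sigma<1/\sigma_0$, and then $\delta\in(0,1/2]$ with $\theta^2\ge\kappa$. Since $\bar p\sigma<1$, there is a constant $\xi>1$ such that

$$
\kappa\xi\Big(\frac{1-\bar p}{2\xi^{\bar p}}\Big)^\sigma\ge2. \tag{4.7}
$$

*Choice of a scale.* Let $\mathcal N(y)$ be the number of indices $k$ with $h_k\ge y$. The upper semicontinuous function $y^{\bar p}\mathcal N(y)$ attains its maximum $Q$ on $[1,m]$ at some point $T$. Put $q=\mathcal N(T)$. For $1\le H\le m$,

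$$
\sum_{k<n}\min\{h_k,H\}=\int_0^H\mathcal N(y)\,dy\le n+\frac{QH^{1-\bar p}}{1-\bar p}. \tag{4.8}
$$

Take $H=m$. Since $n\le m^{1+p}=o(m^2)$, for large $m$ we get $Q\ge c'm^{1+\bar p}$, where $c'=c(1-\bar p)/2$. Therefore

$$
Q\ge n,\qquad q=Q/T^{\bar p}\ge c'm,\qquad T^{\bar p}\ge Q/n\ge c'm^{\bar p-p}.
$$

From now on let $H=T/\xi$. By the last inequality, $H\ge C/\delta^2$ and $H\ge1+\sqrt{CT}$ for large $m$. Also, (4.8) and $n\le Q$ give

$$
\frac1H\sum_{k<n}\min\{h_k,H\}\le\frac{2QH^{-\bar p}}{1-\bar p}=\frac{2\xi^{\bar p}}{1-\bar p}\,q. \tag{4.9}
$$

*Choice of the blocks.* Cut the list after each of the $q$ steps that are at least $T$, and discard the final remainder. This leaves $q$ segments. Consider segment $i$, and let $Hc_1,\ldots,Hc_r$ be its steps in $[H,T)$, in order. They separate its steps smaller than $H$ into $r+1$ groups, which may be empty. Put

$$
u_j=n_j=1+\frac1H(\text{sum of the steps in group }j),\qquad \nu_i=n_0+\cdots+n_r.
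$$

Then $u_j\le n_j^\sigma$, and $\nu_i$ is exactly the contribution of segment $i$ to the left side of (4.9). Apply Lemma 4.4, and cut the segment further after each marked step.

*Estimate of the growth.* Consider a resulting block, with last step $\ell\ge H$ and other steps of sum $s$. The corresponding stretch in Lemma 4.4 has sum $U\ge1+s/H$. The factor (4.2) is increasing in $\ell$, so it is at least

$$
\frac{\theta^2\min\{\ell,T\}}{1+s+\sqrt{CT}}\ge\frac{\kappa\min\{\ell,T\}}{HU}.
$$

By Lemma 4.4, the factors of segment $i$ have product at least $\kappa\xi\nu_i^{-\sigma}$. By (4.9), the arithmetic–geometric mean inequality and (4.7), the product over all segments is at least $2^q$. Lemma 4.2 now gives a value of at least $4^q/8\ge4^{c'm}/8$, which exceeds $m^5$ for large $m$. $\square$

## 5. Lower bound under the Armijo condition

We now build a function on which Armijo steps can make progress only by satisfying the second hypothesis of Theorem 4.1. As in the classical examples of [5], new coordinates enter one after another.

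Let $m\ge2$ be an integer, and let $\Phi\ge0=\Phi(0)$ be convex and $2$-smooth. For $x=(u,z,y)$ with $u\in\mathbb R$ and $z\in\mathbb R^m$, put

$$
r_i=\Big(\frac{u-im}{\sqrt m}-z_i\Big)_+,\qquad
f(x)=-u+\frac12(u-m^2)_+^2+\frac12\sum_{i=1}^mr_i^2+\Phi(y). \tag{5.1}
$$

This function is convex. It is $3$-smooth, because $u^2+\sum_i(u/\sqrt m-z_i)^2\le3u^2+2\|z\|^2$. Its minimum $-m^2-\frac12$ is attained at the point $x^*$ with

$$
u=m^2+1,\qquad z_i=(m^2+1-im)/\sqrt m,\qquad y=0.
$$

We only use initial points $x^0=(0,0,y^0)$ with $\|y^0\|^2\le2$. For these,

$$
f(x^0)\le2,\qquad \|x^0-x^*\|^2\le(m^2+1)^2+m^4+2\le3m^4. \tag{5.2}
$$

If $u\le m^2$, the derivative of $f$ along the vector $(1,m^{-1/2},\ldots,m^{-1/2},0)$, whose norm is $\sqrt2$, equals $-1$. Hence

$$
\|\nabla f(x)\|^2\ge\tfrac12\qquad\text{if }u\le m^2. \tag{5.3}
$$

**Lemma 5.1.** *Let $x^0$ be as above, and suppose that the steps $x^{k+1}=x^k-\lambda_k\nabla f(x^k)$, $k<n$, satisfy (1.3). If $u^k<m^2/2$ for $k<n$ and $u^n\ge m^2/2$, then*

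$$
\sum_{k<n}\min\{\lambda_k,m\}\ge\frac{\mu m^2}{128}.
$$

**Proof.** For $k<n$ we have

$$
z_i^{k+1}-z_i^k=\lambda_kr_i^k,\qquad
u^{k+1}-u^k=\lambda_k\Big(1-\frac1{\sqrt m}\sum_ir_i^k\Big)\in\big[-\lambda_k\|r^k\|,\ \lambda_k\big]. \tag{5.4}
$$

By the convexity of $a\mapsto a_+^2$, it follows that

$$
(r_i^k)^2-(r_i^{k+1})^2\le2\lambda_kr_i^k\big(r_i^k+\|r^k\|/\sqrt m\big).
$$

The right sides are nonnegative, and their sum over $i$ is at most $4\lambda_k\|r^k\|^2\le4\lambda_k\|\nabla f(x^k)\|^2$. On the other hand, (1.3) and (5.2) give

$$
\mu\sum_{k<n}\lambda_k\|\nabla f(x^k)\|^2\le f(x^0)-f(x^n)\le m^2+\tfrac52-\tfrac12\|r^n\|^2.
$$

Combining these estimates, we obtain

$$
\sum_{i=1}^m\max_{k\le n}(r_i^k)^2\le\|r^n\|^2+4\sum_{k<n}\lambda_k\|\nabla f(x^k)\|^2\le\frac{8m^2}{\mu}. \tag{5.5}
$$

Let $\bar u_k=\min\{\max_{j\le k}u^j,\ m^2/2\}$ and $a_k=\bar u_{k+1}-\bar u_k$. Then $0\le a_k\le\lambda_k$ by (5.4), and $\sum_{k<n}a_k=m^2/2$.

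Suppose that $a_k>m$, and let $i=\lfloor\bar u_k/m\rfloor+1$. Then

$$
\bar u_k<im\le\bar u_k+m<\bar u_{k+1}.
$$

So $1\le i\le m$, and different $k$ give different $i$. Since $u^j<im$ for $j\le k$, induction using (5.4) shows that $z_i^{k+1}=0$. Hence $\sqrt m\,r_i^{k+1}=u^{k+1}-im\ge a_k-m$. By (5.5),

$$
\sum_{k<n}(a_k-m)_+^2\le8m^3/\mu.
$$

Put $A=\sum_{k<n}\min\{a_k,m\}$. At most $A/m$ indices have $a_k>m$, so the Cauchy–Schwarz inequality gives

$$
\frac{m^2}2-A=\sum_{k<n}(a_k-m)_+\le m\sqrt{8A/\mu}.
$$

If $A\le m^2/4$, this yields $A\ge\mu m^2/128$. Otherwise that bound is obvious. Since $a_k\le\lambda_k$, the lemma follows. $\square$

**Theorem 5.1.** *Let $\mu\in(0,1)$ and $\tau>\tau_0=2\sigma_0/(1+\sigma_0)$. For every $N\ge N_0(\mu,\tau)$ there is a convex function $f$, $L$-smooth with $L=3$ and with a minimizer $x^*$, that has the following property. For every $t$, every rule for $f$ satisfying Assumptions A1 and A3 has an admissible run with $x^0\ne x^*$ and*

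$$
f(x^N)-f(x^*)\ge\frac{L\|x^0-x^*\|^2}{N^\tau}.
$$

*The memory coefficients of this run are zero.*

**Proof.** Choose $p\in(0,1/\sigma_0)$ with $2/(1+p)<\tau$, and put

$$
m=\lceil N^{1/(1+p)}\rceil,\qquad c=\frac\mu{128},\qquad B=\frac{4m^2}\mu+1.
$$

Throughout, $N$ is large and all memory coefficients are zero, which is admissible by A3(i). The parameter lists that we use are thus the vectors $\lambda\in\Omega=[0,B]^N$. Write

$$
S_k(\lambda)=\sum_{j<k}\min\{\lambda_j,m\},\qquad 0\le k\le N.
$$

*Construction of $f$.* Let $O_0=\{\lambda\in\Omega:S_N(\lambda)<cm^2\}$. For $\lambda\in\Omega\setminus O_0$, let $n$ be the largest index with $S_n(\lambda)<cm^2$. Then $n<N\le m^{1+p}$ and $S_n(\lambda)\ge cm^2-m\ge cm^2/2$. By Theorem 4.1, applied with $c/2$, there are a $2$-test pair $(\varphi,w)$ and an index $k\le n$ such that $\lambda$ lies in the relatively open set

$$
\{\lambda'\in\Omega:\ S_k(\lambda')<cm^2,\ \ \varphi(x^k(\varphi,w,\lambda'))>m^5\}. \tag{5.6}
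$$

By compactness, $\Omega$ is covered by $O_0$ and finitely many sets $O_1,\ldots,O_l$ of the form (5.6). Denote their data by $(\varphi_i,w_i,k_i)$, and attach the zero test pair to $O_0$. Let $\pi_0,\ldots,\pi_l$ be a subordinate partition of unity. Lemma 3.1 with $\eta=1$ gives $\Phi$ and $W$. Define $f$ by (5.1), and put $x^0(\lambda)=(0,0,W(\lambda))$. Nothing so far depends on the rule or on $t$.

*Choice of the initial point.* Let a rule for $f$ be given. For $\lambda\in\Omega$, let $I_k(\lambda)\subseteq[0,\infty]$ be its interval for step $k$, evaluated at $x^0(\lambda)$, at $\lambda_0,\ldots,\lambda_{k-1}$ and at zero memory coefficients. The map

$$
\lambda\longmapsto\prod_{k<N}\big\{\min\{a,B\}:a\in I_k(\lambda)\big\}
$$

has nonempty convex values in $\Omega$. Its graph is closed, by A1 and the compactness of $[0,\infty]$. Let $\lambda$ be a fixed point given by Kakutani's theorem, and write $x^k=(u^k,z^k,y^k)=x^k(f,x^0(\lambda),\lambda)$.

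*Admissibility.* We claim that if $S_k(\lambda)<cm^2$, then the first $k$ steps are admissible and satisfy (1.3), and $u^j<m^2/2$ for all $j\le k$.

This is clear for $k=0$. Suppose that $S_{k+1}(\lambda)<cm^2$. By induction, the conclusion holds for $k$, so $f(x^k)\le2$ and (5.3) applies at $x^k$. By A3(ii), every $a\in I_k(\lambda)$ satisfies (1.3), and therefore

$$
a\le\frac{f(x^k)-f(x^*)}{\mu\|\nabla f(x^k)\|^2}\le\frac{2(m^2+5/2)}{\mu}<B.
$$

The truncation at $B$ has no effect, so $\lambda_k\in I_k(\lambda)$. If $u^{k+1}\ge m^2/2$, Lemma 5.1 would give $S_{k+1}(\lambda)\ge cm^2$. This proves the claim. It implies

$$
\Phi(y^k)\le f(x^k)+u^k\le2+m^2/2\le m^2\qquad\text{whenever }S_k(\lambda)<cm^2. \tag{5.7}
$$

*Conclusion.* Suppose that $\lambda\notin O_0$. Then $\pi_0(\lambda)=0$, so for some $k\le N$ the weights $\pi_i(\lambda)$ with $i\ge1$ and $k_i=k$ have sum at least $1/(N+1)$. Whenever $\pi_i(\lambda)>0$, we have $\lambda\in O_i$. Hence $S_k(\lambda)<cm^2$ by (5.6). Since $y^k=x^k(\Phi,W(\lambda),\lambda)$ and $N\le m^2$, (3.1) and (5.6) give

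$$
\Phi(y^k)\ge\frac{m^5}{N+1}>m^2.
$$

This contradicts (5.7).

Thus $S_N(\lambda)<cm^2$. By the claim, the whole run is admissible and $u^N<m^2/2$. Using $f(x^N)\ge-u^N$, (5.2) and $m\le2N^{1/(1+p)}$, we obtain

$$
\frac{f(x^N)-f(x^*)}{L\|x^0-x^*\|^2}\ge\frac{m^2/2}{9m^4}\ge\frac1{72}N^{-2/(1+p)}\ge N^{-\tau}
$$

for all large $N$. $\square$

**Remark 3.** By Remarks 1 and 2, Theorem 5.1 applies to the intervals (1.2) for all $t$, $\gamma$ and $\epsilon$, combined with any interval rule for steps satisfying (1.3). This includes backtracking from any continuous trial step, with ties treated as in Remark 2. Hence no such change of the line search can turn the convergence theorems of [1], which cover all coefficients in (1.2), into a dimension-free bound $O(N^{-\tau})$ with $\tau>\tau_0$.

**Remark 4.** The constant step $(1-\mu)/L$ with zero memory satisfies A1 and A3 and has the classical rate $O(1/N)$. So the best exponent for rules satisfying A1 and A3 lies in $[1,\tau_0]$. We do not prove that $\tau_0$ is attained. Theorem 5.1 also makes no claim about rules that prescribe nonzero memory coefficients, or about discontinuous rules that violate A1.
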